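# IDENTIFIABILITY FROM ONE SQUARE: A SHORT PROOF OF TASK-RELEVANT FACTOR RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two latent models can generate the same data while dividing the latent state into different factors. The Task-Completed Identifiability theorem (Anonymous, 2027) excludes this ambiguity for task-relevant factors under the Task-Relevant Rank Condition (TRC). We give a shorter, self-contained proof of the full theorem, including vector-valued factors on manifolds, unidentified nuisance factors, and TRC on a dense set only. TRC provides a scalar combination of contrasts that agrees, to second order, with the square of a linear form in one relevant factor. This combination is additive in every equivalent model, so mixing would force $(\alpha+\beta)^2=\alpha^2+\beta^2$ with $\alpha\beta\neq0$. A comparison of fibers then gives the global factor correspondence. The map between the two models is differentiated only once, so the proof also covers $C^1$ observation functions.

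## 1 Introduction

Fitting the data does not ensure that a model has found the factors a task uses. A fitted model might, for example, spread an object's position over two of its own factors, so that neither can serve as the position. Anonymous (2027, Theorem 1) shows that environments and task responses together rule this out when their log-likelihood contrasts satisfy TRC. Factors that no task uses may remain mixed.

The difficulty is to constrain the unknown nonlinear map $G$ between two equivalent models. The established method differentiates an additive identity twice, arranges first and second derivatives of $G$ into a vector, and uses a rank condition to make that vector vanish. It appears in nonlinear ICA (Hyvärinen et al., 2019; Yi et al., 2026), subspace analysis (Setlur et al., 2020), and additive decoders (Lachapelle et al., 2023). The proof of Anonymous (2027), the only one we know for this theorem, follows the same method.

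We instead use the rank condition before $G$ enters. TRC lets us choose one scalar contrast whose Taylor expansion is a single square, with no linear term and no nuisance term. Testing its additivity on one small rectangle excludes mixing. The closest precedent we know is Montagna (2026), who compares Hessians of log-density ratios at the mean of Gaussian sources, where their gradients vanish. Appendix C compares the arguments and credits the steps we reuse.

**Contributions.** **(i)** We replace the mixed-derivative system by one scalar identity, and obtain global invertibility and distinctness of the matched factors from one comparison of fibers (Appendix B). **(ii)** We recover environmental and task contrasts by a single limit of probability ratios, without a change-of-variables formula (Appendix A). **(iii)** The same proof weakens the smoothness assumptions (Corollary 1).

## 2 Problem Setup

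### 2.1 Latent Factors, Environments, and Responses

The model is that of Anonymous (2027). The latent state $S$ lies in a product $\mathcal S=\prod_{j=1}^d\mathcal S_j$ of connected $m$-dimensional manifolds. Given an observed environment $U$,

$$p(s\mid u)=\prod_{j=1}^d p_j(s_j\mid u),\qquad V=F(S),\qquad X=V+\varepsilon ,$$

where $F$ is an embedding into Euclidean space. Each of $T\ge1$ tasks has a response $Y_\tau$ with density

$$p_\tau(y\mid s)=h_\tau(y)\exp\{t_\tau(y)^\top\eta_\tau(s)-A_\tau(\eta_\tau(s))\},\qquad \eta_\tau(s)=b_\tau+\sum_{j=1}^d r_{\tau j}(s_j)\in\mathbb R^{k_\tau}. \tag{1}$$

Appendix A.1 lists the regularity conditions as Assumptions 1–4.

### 2.2 Relevant Factors and Equivalent Models

Define the relevant sets, the nuisance set, and the incidence matrix by

$$I_\tau=\{j:r_{\tau j}\text{ is nonconstant}\},\qquad I_*=\bigcup_\tau I_\tau,\qquad N_*=[d]\setminus I_*,\qquad M_{\tau j}=\mathbf 1\{j\in I_\tau\}.$$

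Hats denote a candidate model. It is *observationally equivalent* to the true model if the two give $(X,U,Y_\tau)$ the same law for each $\tau$. The comparison map is $G=F^{-1}\circ\widehat F$, which Lemma 1 shows to be well defined. We write $G_j$ for its $j$th component and $D_aG_j$ for the derivative of that component in candidate factor $a$.

## 3 Identification from One Square

### 3.1 Contrasts and the Theorem

For the contrast values $u_i$ and $y_{\tau i}$ of Assumption 3, put $\Delta t_{\tau i}=t_\tau(y_{\tau i})-t_\tau(y_{\tau0})$ and

$$e_i(s)=\log\frac{p(s\mid u_i)}{p(s\mid u_0)},\qquad \ell_{\tau i}(s)=\log\frac{p_\tau(y_{\tau i}\mid s)}{p_\tau(y_{\tau0}\mid s)}=\text{const}+\sum_j\Delta t_{\tau i}^\top r_{\tau j}(s_j). \tag{2}$$

Stack these functions into $\Psi:\mathcal S\to\mathbb R^q$. This map is *additive*, meaning that $\Psi(s)=\text{const}+\sum_j\psi_j(s_j)$. The candidate's map $\widehat\Psi$ is likewise additive in the candidate factors.

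In a product chart, let $W_j$ be the matrix whose $h=m+m(m+1)/2$ columns are the first and the distinct second partial derivatives of $\psi_j$. Write $W=[W_1,\dots,W_d]$ and $W_{N_*}=[W_j]_{j\in N_*}$. TRC holds at $s$ if, in some product chart,

$$\operatorname{rank}W(s)-\operatorname{rank}W_{N_*}(s)=h|I_*|. \tag{3}$$

**Theorem 1** (Anonymous, 2027, Theorem 1)**.** *Let two observationally equivalent models satisfy Assumptions 1–4, and suppose that the true model satisfies TRC on a dense subset of $\mathcal S$. Then there are an injection $\pi:I_*\to[d]$ and $C^2$ diffeomorphisms $\rho_j:\widehat{\mathcal S}_{\pi(j)}\to\mathcal S_j$ with*

$$G_j(\widehat s)=\rho_j(\widehat s_{\pi(j)})\quad(j\in I_*,\ \widehat s\in\widehat{\mathcal S}),\qquad \widehat I_\tau=\pi(I_\tau)\quad(\tau\in[T]).$$

*Every permutation $\widetilde\pi$ extending $\pi$ satisfies $\widehat M_{\tau,\widetilde\pi(j)}=M_{\tau j}$.*

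**Why one square excludes mixing.** At a TRC point, some combination of contrasts behaves like the square of a chosen coordinate of a relevant factor. Suppose that two candidate factors move this coordinate, at rates $\alpha$ and $\beta$. Moving both changes the contrast in proportion to $(\alpha+\beta)^2$, while additivity in the candidate model requires $\alpha^2+\beta^2$. Hence one rate is zero. Appendices A.2 and B contain the complete proof.

### 3.2 Weaker Smoothness

**Corollary 1** ($C^1$ observation functions)**.** *Theorem 1 remains true, with $C^1$ diffeomorphisms $\rho_j$, if $F$ and $\widehat F$ are only $C^1$ embeddings and the candidate functions $\widehat p_j(\cdot\mid u)$ and $\widehat r_{\tau j}$ are only continuous. All other assumptions are retained.*

In this setting, the second derivatives of $G$ used by the mixed-derivative method need not exist.

## 4 Discussion and Conclusion

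TRC says that the contrasts can reproduce any second-order expansion in one relevant factor while remaining flat to second order in the others. One square is enough to refute any proposed mixing. This explains why the nuisance factors need no rank condition of their own: they enter only the Taylor remainder.

**Limitations.** Theorem 1 is due to Anonymous (2027); our contributions are the proof and Corollary 1. We still require a known noise law, equal factor dimensions, and $C^2$ true contrasts.

**Future work.** The rectangle test uses values of the candidate contrasts rather than their derivatives. It may therefore help in studying approximate observational equivalence, although we prove no stability bound here.

## AI use statement

An AI system developed the proof and wrote this paper. The proof has not been formally machine-checked.

## References

Anonymous. Task-completed identifiability: Recovering task-relevant factors for selective use. Submission to *ICLR*, 2027.

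Jack Brady, Julius von Kügelgen, Sébastien Lachapelle, Simon Buchholz, Thomas Kipf, and Wieland Brendel. Interaction asymmetry: A general principle for learning composable abstractions, 2024. arXiv:2411.07784.

Aapo Hyvärinen, Hiroaki Sasaki, and Richard E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019. arXiv:1805.08651.

Ilyes Khemakhem, Diederik Kingma, Ricardo Monti, and Aapo Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

Sébastien Lachapelle, Divyat Mahajan, Ioannis Mitliagkas, and Simon Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In *NeurIPS*, 2023. arXiv:2307.02598.

Stefan Matthes, Zhiwei Han, and Hao Shen. Mechanistic independence: A principle for identifiable disentangled representations. In *ICLR*, 2026. arXiv:2509.22196.

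John Milnor. *Morse Theory*. Princeton University Press, 1963.

Francesco Montagna. On the identifiability of causal graphs with the invariance principle. In *ICLR*, 2026. arXiv:2510.13583.

Amrith Setlur, Barnabás Póczos, and Alan W. Black. Nonlinear ISA with auxiliary variables for learning speech representations, 2020. arXiv:2007.12948.

Fabian J. Theis. A new concept for separability problems in blind source separation. *Neural Computation*, 16, 2004.

Soheun Yi, Yizhou Lu, Chandler Squires, and Pradeep Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation, 2026. arXiv:2606.18509.

## A Assumptions and Observable Contrasts

### A.1 Admissible Models

We restate the hypotheses of Anonymous (2027). All random variables take values in standard Borel spaces.

**Assumption 1** (Geometry and noise)**.** Each $\mathcal S_j$ is a connected, Hausdorff, second countable $C^2$ manifold of dimension $m\ge1$ without boundary. Latent densities refer to a product $\lambda$ of volume measures with positive $C^1$ densities in charts. The map $F$ is a $C^2$ embedding with closed image. The noise $\varepsilon$, which may be zero, is independent of $(S,U,Y_{1:T})$. Its characteristic function $\varphi_\varepsilon$ is nonzero on a dense set.

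**Assumption 2** (Densities)**.** Each $p_j(\cdot\mid u)$ is positive and $C^2$, each $r_{\tau j}$ is $C^2$, and $Y_{1:T}\perp U\mid S$. The family in Eq. (1) is minimal and regular, with dominating measure $\nu_\tau$. The map $\eta_\tau$ takes values in its open natural-parameter space.

**Assumption 3** (Contrast values)**.** Finitely many values $u_0,u_1,\dots$ and $y_{\tau0},y_{\tau1},\dots$ are fixed, subject to the following conditions.

- If $U$ is discrete, each $u_i$ has positive probability. Otherwise, $P_U$ has full support on a Polish space and each $p_j(s_j\mid u)$ is jointly continuous.
- If $Y_\tau$ is discrete, each $y_{\tau i}$ has positive probability. Otherwise, each $y_{\tau i}$ has a neighborhood in the common response support on which $h_\tau$ is finite and positive, $\nu_\tau$ has full support, and the fixed version $p_\tau(y\mid s)$ is jointly continuous in $(y,s)$.
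- For each $\tau$, the vectors $\Delta t_{\tau i}$ span $\mathbb R^{k_\tau}$.

**Assumption 4** (Candidates)**.** Both models satisfy Assumptions 1–3. They share $d$, $m$, the observation and environment spaces, the noise law, the response families, and the contrast values.

### A.2 Reading the Contrasts from the Observable Laws

**Lemma 1** (Contrasts are observable)**.** *For observationally equivalent models satisfying Assumptions 1–4, the map $G=F^{-1}\circ\widehat F$ is a $C^2$ diffeomorphism $\widehat{\mathcal S}\to\mathcal S$, and $\widehat\Psi=\Psi\circ G$.*

*Proof.* Fix $\tau$ and put $C=(U,Y_\tau)$. For every measurable set $B$,

$$\mathbb E[e^{\mathrm i\xi^\top X}\mathbf 1_B(C)]=\varphi_\varepsilon(\xi)\,\mathbb E[e^{\mathrm i\xi^\top V}\mathbf 1_B(C)].$$

The last expectation therefore agrees between the models on a dense set of $\xi$, and everywhere by continuity. By uniqueness of Fourier transforms, $(V,C)$ has the same law in both. The support of $V$ is $F(\mathcal S)$, because this set is closed and $S$ has a positive density. Thus the two embeddings have the same image, and $G$ is a $C^2$ diffeomorphism.

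The measure $\mu=P_U\otimes\nu_\tau$ is common to both models. With respect to $\lambda\otimes\mu$, the pair $(S,C)$ has density $\kappa(s,(u,y))=p(s\mid u)\,p_\tau(y\mid s)$. Let $c$ be any pair $(u_i,y_{\tau i'})$, giving discrete variables the discrete topology. By Assumptions 2–3, $\kappa$ is positive and continuous at $(s,c)$, and neighborhoods of $c$ have positive $\mu$-measure. As open neighborhoods $O$ and $B$ shrink to $F(s)$ and $c$, the set $F^{-1}(O)$ shrinks to $s$, so

$$P(V\in O,\,C\in B)=(\kappa(s,c)+o(1))\,\lambda(F^{-1}(O))\,\mu(B).$$

Both measures on the right are positive. They are eventually finite because $\kappa$ is integrable and bounded away from zero near $(s,c)$. Dividing by the same formula for a second such pair $c'$ gives

$$\frac{\kappa(s,c)}{\kappa(s,c')}=\lim\frac{P(V\in O,\,C\in B)\,/\,\mu(B)}{P(V\in O,\,C\in B')\,/\,\mu(B')}. \tag{4}$$

The right side is the same in both models whenever $F(s)=\widehat F(\widehat s)$. Every contrast in Eq. (2) is the logarithm of such a ratio, with $c$ and $c'$ differing only in the environment or only in the response. □

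## B Proof of the Identification Results

### B.1 The Rank Condition Provides a Square

**Lemma 2** (A square among the contrasts)**.** *Suppose that Eq. (3) holds at $s$ in a product chart $x=(x_1,\dots,x_d)$, translated so that $s$ is the origin. For every $j\in I_*$ and every linear form $L$ on $\mathbb R^m$, there is $\theta\in\mathbb R^q$ with*

$$\theta^\top\big(\Psi(x)-\Psi(0)\big)=L(x_j)^2+o(|x|^2).$$

*Proof.* Deleting the $h|I_*|$ relevant entries maps the row space of $W(s)$ onto that of $W_{N_*}(s)$. By Eq. (3), the kernel of this map has dimension $h|I_*|$. Hence the row space of $W(s)$ contains every row supported on the relevant entries. Choose $\theta$ so that $\theta^\top W_j$ lists the first and second derivatives of $L^2$ at $0$, and $\theta^\top W_k=0$ for $k\ne j$. Taylor's theorem, applied to each $\theta^\top\psi_k$, gives the claim. □

### B.2 Proof of Theorem 1

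Fix $j\in I_*$ and consider the open sets $\Omega_a=\{\widehat s:D_aG_j(\widehat s)\neq0\}$ for $a\in[d]$.

**Step 1: The sets $\Omega_a$ are disjoint.** Suppose that $\Omega_a\cap\Omega_b\neq\varnothing$ with $a\ne b$. The image of this set under $G$ is open, so TRC holds at $G(\widehat s)$ for some $\widehat s\in\Omega_a\cap\Omega_b$. Center a product chart at $\widehat s$, and use the chart of Lemma 2 at $G(\widehat s)$.

Choose vectors $v$ and $w$, supported in candidate factors $a$ and $b$ respectively, with $DG_j(0)v\ne0$ and $DG_j(0)w\ne0$. Two hyperplanes cannot cover the dual of $\mathbb R^m$, so there is a linear form $L$ with

$$\alpha:=L(DG_j(0)v)\neq0,\qquad\beta:=L(DG_j(0)w)\neq0.$$

Take $\theta$ from Lemma 2 and put $g=\theta^\top(\widehat\Psi-\widehat\Psi(0))$. For each fixed vector $z$ we have $G(\delta z)=\delta\,DG(0)z+o(\delta)$ as $\delta\to0$. Lemmas 1 and 2 therefore give

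$$g(\delta z)=\delta^2L(DG_j(0)z)^2+o(\delta^2).$$

Since $g$ is additive and $g(0)=0$,

$$g(\delta v+\delta w)=g(\delta v)+g(\delta w). \tag{5}$$

Dividing by $\delta^2$ and letting $\delta\to0$ yields $(\alpha+\beta)^2=\alpha^2+\beta^2$, which contradicts $\alpha\beta\ne0$.

**Step 2: $G_j$ has the fibers of a coordinate projection.** The derivative $DG_j$ has rank $m$ everywhere, so the disjoint open sets $\Omega_a$ cover the connected space $\widehat{\mathcal S}$. Exactly one is therefore nonempty. Call its index $a=\pi(j)$, and let $\mathrm{pr}_a$ be the projection onto $\widehat{\mathcal S}_a$. Then $\ker D\mathrm{pr}_a\subseteq\ker DG_j$, with equality because both kernels have codimension $m$.

The fibers of $\mathrm{pr}_a$ are products of connected factors, and the fibers of $G_j$ are images of such products under $G^{-1}$. Each map has zero derivative along the connected fibers of the other, so it is constant on them. Thus the two surjections have the same fibers, which means that $G_j=\rho_j\circ\mathrm{pr}_a$ for a bijection $\rho_j$.

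Let $\widehat\iota_a$ and $\iota_j$ include one factor into its product, with the other factors held fixed. Then

$$\rho_j=G_j\circ\widehat\iota_a,\qquad\rho_j^{-1}=\mathrm{pr}_a\circ G^{-1}\circ\iota_j, \tag{6}$$

so both maps are $C^2$. Distinct components of the bijection $G$ have different fibers, so $\pi$ is injective.

**Step 3: The tasks use the matched factors.** Say that a function *depends on* a factor if changing that factor alone can change its value. By Eq. (2) and the span condition, $\ell_\tau=(\ell_{\tau i})_i$ depends on exactly the factors in $I_\tau$. Likewise, $\widehat\ell_\tau$ depends on exactly those in $\widehat I_\tau$. Writing $\ell_\tau(s)=f((s_j)_{j\in I_\tau})$, Lemma 1 and Step 2 give

$$\widehat\ell_\tau(\widehat s)=f\big((\rho_j(\widehat s_{\pi(j)}))_{j\in I_\tau}\big).$$

Since $\pi$ is injective and each $\rho_j$ is bijective, the right side depends on exactly the factors in $\pi(I_\tau)$. Hence $\widehat I_\tau=\pi(I_\tau)$. For any permutation $\widetilde\pi$ extending $\pi$, this says that $\widetilde\pi(j)\in\widehat I_\tau$ if and only if $j\in I_\tau$, which is the claim about $M$. □

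### B.3 Proof of Corollary 1

Equation (4) needs no differentiability, so Lemma 1 holds with $G$ a $C^1$ diffeomorphism. Lemma 2 concerns only the true contrasts, which remain $C^2$. Steps 1–3 use only the continuous first derivative of $G$ and never differentiate $\widehat\Psi$. Equation (6) now makes $\rho_j$ and its inverse $C^1$. □

## C Comparison with Prior Proofs

### C.1 Relation to the Original Proof

Numbers in the middle column refer to Appendices A and B of Anonymous (2027).

| Stage | Original argument | Present argument |
|---|---|---|
| Transport of contrasts | Conditional laws, a Jacobian formula, minimality, and separate extensions from almost every point for environments and tasks (Lemma 1) | One limit, Eq. (4) |
| Use of TRC | Kernel criterion and invariance under changes of chart (Lemmas 2–3) | Rank–nullity in one chart |
| Exclusion of mixing | Second-order chain rule, a coefficient vector with diagonal and off-diagonal cases, and a symmetric-tensor identity (Steps 1–2) | One scalar identity, Eq. (5) |
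| Invertibility of $\rho_j$ and injectivity of $\pi$ | A Jacobian rank count, local inverses, and a proof that their fibers are discrete and connected (Steps 2–4) | Equal fibers and the explicit inverse in Eq. (6) |
| Task correspondence | Differentiation of natural parameters and uniqueness of additive decompositions (Step 5) | Bijections preserve dependence |

We retain several ingredients. The removal of noise follows Khemakhem et al. (2020), and the support argument is that of Anonymous (2027). The sets $\Omega_a$, the connectedness argument that selects one of them, and constancy along connected fibers also appear in the original proof. Related local-to-global arguments are given by Lachapelle et al. (2023), Brady et al. (2024), and Matthes et al. (2026).

### C.2 Relation to Other Identifiability Arguments

| Approach | Main device | Relation to this proof |
|---|---|---|
| Linear ICA (Theis, 2004) | Diagonal Hessians of factorized log-densities | Equation (5) is the finite-difference form of a vanishing mixed derivative. |
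| Auxiliary variables (Hyvärinen et al., 2019; Setlur et al., 2020; Yi et al., 2026) | Preserved log-density ratios and their mixed derivatives | Lemma 1 is an instance of this preservation principle. We do not form the mixed-derivative system. |
| Additive generators (Lachapelle et al., 2023; Matthes et al., 2026) | Second-order rank or separability conditions on all blocks | The matrix $W$ has the form used by Lachapelle et al. Theorem 1 allows degenerate nuisance blocks and does not require $\Psi$ to be an immersion. |
| Critical points (Milnor, 1963, §2; Montagna, 2026, Lemma 1) | Where the gradient vanishes, the Hessian transforms through the Jacobian alone | This classical fact underlies Step 1. Montagna uses the critical point supplied by Gaussian sources. Lemma 2 creates one at every TRC point, with a prescribed rank-one Hessian. |

None of the results in these tables is assumed in Appendices A and B.
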